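# The Depth of Metric-FF's Relaxed Planning Graph Is EXPTIME-Complete to Compute and Easy to Approximate

Claude

*Autonomous unpublished manuscript*

## Abstract

The numeric planner Metric-FF obtains its heuristic from a relaxed planning graph. It handles tasks in linear normal form with acyclic assignment effects, for which relaxed solvability can be decided in polynomial time. The graph can nevertheless have exponentially many layers when numbers are written in binary. This has been regarded as a shortcoming of the implementation.

We show that the exponential cost is inherent. On exactly this class of tasks, with exact rational arithmetic, deciding whether the graph reaches the goal within a given number of layers is EXPTIME-complete. The problem is PSPACE-complete if no variable depends on itself, and polynomial if there are also no assignment effects. On the whole class, the depth has a fully polynomial approximation scheme. For the heuristic value the approximation threshold is the number $|A|$ of actions: for every fixed $0<\varepsilon<1$, the factor $(1+\varepsilon)|A|$ is achievable in polynomial time, and the factor $(1-\varepsilon)|A|$ is EXPTIME-hard. Recognizing helpful actions is EXPTIME-hard as well.

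## 1. Introduction

A heuristic is useful only if evaluating it is cheaper than solving the task. In STRIPS, where planning is PSPACE-complete (Bylander, 1994), the relaxed planning graph meets this requirement because each layer must add a proposition. With numeric variables that argument is lost. A counter that starts at 0, grows by 1, and must reach $2^{100}$ produces $2^{100}$ layers.

Hoffmann (2003) was aware of this when he introduced Metric-FF. His Theorem 2 decides relaxed solvability in polynomial time, by setting a variable to infinity once it can be increased repeatedly. His implementation builds all the layers. He attributes the gap to the implementation having preceded the theory, and suggests that a polynomial algorithm could be used instead (his Sections 3, 5.1 and 5.2). But the planner takes more from the graph than a yes or no. It uses the layers at which goals appear, the length of the relaxed plan, and the helpful actions. For the counter, one division gives all of these. We ask whether some such shortcut always exists.

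It does not. The following table gives the complexity of deciding whether the goal appears within $K$ layers, for tasks in linear normal form and $K$ in binary.

| | no variable depends on itself | += effects may form cycles |
|---|---|---|
| only += effects | in P | in $\mathrm{P}^{\mathrm{PosSLP}}\subseteq$ PSPACE |
| += and acyclic := effects | **PSPACE-complete** | **EXPTIME-complete** |

The lower right entry is the class for which Metric-FF is defined. Since $\mathrm{P}\neq\mathrm{EXPTIME}$, the absence of a polynomial algorithm there is unconditional. Both hardness results hold without propositions or preconditions. We also determine what can be saved. The depth can be approximated within $1+\varepsilon$ in time polynomial in the input and $1/\varepsilon$, and this gives an essentially optimal approximation of the heuristic value.

Later work on numeric relaxations obtains polynomial time by changing what is computed. Aldinger, Mattmüller and Göbelbecker (2015) let actions repeat arbitrarily often, and prove relaxed plan existence polynomial under acyclic dependencies. Scala, Haslum, Thiébaux and Ramírez (2016) use asymptotic reachability, and the same authors (2020) count repetitions for individual subgoals. Aldinger and Nebel (2017) build heuristics on interval relaxations, and prove NP-completeness of an optimization problem arising in plan extraction. We know of no earlier hardness result for the graph itself. The closest result is from outside planning: Balaji, Kiefer, Novotný, Pérez and Shirmohammadi (2019) prove that determining the outcome of value iteration is EXPTIME-complete. Their systems rely on cyclic assignments and on comparing two variables. Metric-FF's language has neither, and our main work is to do without them.

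Section 2 fixes notation. Section 3 shows how to make a relaxed planning graph run a program, and Section 4 derives the table. Section 5 treats approximation and the heuristic. Section 6 concludes. The longer proofs are in Appendix A, and other related work is credited where it is used.

## 2. Relaxed Planning Graphs

### 2.1 Tasks and Layers

A task $(V,P,A,I,G)$ has numeric variables $V$, propositions $P$, actions $A$, an initial state $I$ and a goal $G$. We write $n=|V|$. In *linear normal form* (LNF), every expression is $\sum_j c_jv_j+c$ with rational coefficients and all $c_j>0$. Numeric constraints have the form $e\ge0$ or $e>0$. Numeric effects have the form $v\mathrel{+}=e$ or $v:=e$. All numbers are encoded in binary. We evaluate the heuristic in $I$, which loses no generality.

**Definition 1** *The* dependency graph *of an LNF task has an arc $u\to v$ if $u$ occurs in the right hand side of an effect on $v$. The task is a* Metric-FF task *if the arcs due to := effects form no cycle. It is* feedback-free *if the whole graph has no cycle. It is* plain *if it has no propositions, no preconditions, one effect per action, and a single goal constraint.*

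For a state $s$, let $A(s)$ be the set of actions whose preconditions hold. The *rate* $\rho_v(s)$ is the sum of $\max(0,e(s))$ over the effects $v\mathrel{+}=e$ of the actions in $A(s)$.

**Definition 2** *The state $\Phi(s)$ contains the propositions of $s$ and those added by $A(s)$. Its values are*

$$\Phi(s)_v=\max\bigl(\{s_v+\rho_v(s)\}\cup\{e(s)\mid v:=e\text{ is an effect of an action in }A(s)\}\bigr).$$

*Layer $t$ is $\Phi^t(I)$. The* depth *$D$ is the least $t$ for which layer $t$ satisfies $G$, or $\infty$ if there is none.*

This is the recurrence of Hoffmann's Figure 6. Order states by inclusion of propositions and by the values of all variables. Then $\Phi$ is monotone and $\Phi(s)\ge s$.

A *relaxed plan* is a plan in which delete effects, and effects that would lower a value, are ignored. One relaxed action leads from $s$ to a state at most $\Phi(s)$, so every relaxed plan has at least $D$ steps. If $D$ is finite, applying the actions of the layers in turn gives a relaxed plan. Hoffmann's algorithm reports failure only if there is no relaxed plan (his Theorem 3), so a finite $D$ is exactly the value *finallayer* that it returns.

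**Definition 3** *RPG-DEPTH is the following problem. Given a Metric-FF task and a number $K$ in binary, is $D\le K$?*

### 2.2 The Heuristic

For finite $D$, Metric-FF extracts a relaxed plan from the layers (Hoffmann's Figure 7 and Theorem 4). We use only two properties of the extraction.

1. For each $t<D$ it selects a set of actions applicable in layer $t$. These sets, in order, form a relaxed plan.
2. It chains backward. Goals, and preconditions of selected actions, become subgoals at the first layer in which they hold. A proposition at layer $t$ is supported by one action from layer $t-1$. A numeric subgoal at layer $t$ is supported by effects on its variables from layer $t-1$. Whatever these do not supply becomes a subgoal at layer $t-1$, as do requirements on the variables they read. Nothing else is selected.

We read the condition "$level(a)=t-1$" on numeric supporters in that figure as "applicable in layer $t-1$", since actions must be repeatable.

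The heuristic value $h$ is the total size of the selected sets, and is $\infty$ if $D=\infty$. An action is *helpful* if it can support a subgoal at layer 1. By the first property,

$$D\le h\le |A|\cdot D. \tag{1}$$

Our results hold however ties between supporters are broken.

## 3. Programming the Graph

Values in the graph never decrease, nothing can be subtracted from a variable except a constant, and no minimum can be taken. We therefore let the working variables follow a known increasing curve, and store data in their small deviations from it.

### 3.1 Signals

Acyclic assignments driven by a clock compute only convex functions of time. They cannot produce an arbitrary bit pattern, but they can superimpose one on a parabola.

**Lemma 1** *Assume a Boolean circuit computing $f:\{0,\dots,2^\nu-1\}\to\mathbf N$. One can compute in polynomial time a rational $\eta_f>0$ with the following property. Given a rational $0<\eta\le\eta_f$, one can construct in polynomial time feedback-free LNF variables and actions in which a designated variable $\langle f\rangle$ has the value*

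$$t^2+1-\eta f(t)$$

*in layer $t$, for all $t<2^\nu$. No propositions or preconditions are used, and each action has one effect.*

The proof, in Appendix A.1, folds the parabola onto itself $\nu$ times and reads one bit of $t$ at each fold. The folding comes from the theory of extended formulations (Ben-Tal & Nemirovski, 2001; Kaibel & Pashkovich, 2013). Bogomolov, Fiorini, Maksimenko and Pashkovich (2015) apply it to the polygon with vertices $(i,i^2)$. We add the extraction of bits, and the Boolean computation on top of it.

### 3.2 Register Programs

Signals can control a simple kind of machine.

**Definition 4** *A* register program *consists of a finite set $J$ of registers, a finite set $O_j$ of rational probability vectors over $J$ for each $j\in J$ (its* options*), a number $H\ge1$ in binary, and a Boolean circuit that gives a subset $O_j(k)\subseteq O_j$ for each round $k<H$. With damping $0<\eta\le1$ and initial contents $d_0\in[-1,1]^J$, it computes*

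$$d_{k+1}(j)=\begin{cases}d_k(j)&\text{if }O_j(k)=\emptyset,\\ \eta\cdot\max_{\pi\in O_j(k)}\pi\cdot d_k&\text{otherwise.}\end{cases}$$

*In the second case we say that $j$ is* loaded*. The program is* feedback-free *if the arcs $i\to j$, with $\pi(i)>0$ for some $\pi\in O_j$, form no cycle.*

**Lemma 2** *Assume a register program. One can compute in polynomial time a damping $\eta$ and then, for any rational $d_0\in[-1,1]^J$ and $j^*\in J$, a plain Metric-FF task whose depth is $2H$ if $d_H(j^*)\ge0$ and $2H+1$ otherwise. The task is feedback-free if the program is.*

**Proof:** Let $R(t)=\sum_{i<t}(i^2+1)$. Let $\lambda_{j,\pi}(t)=1$ if $t=2k<2H$ and $\pi\in O_j(k)$, and let it be 0 otherwise. Let $\lambda_j(t)=1$ if some $\lambda_{j,\pi}(t)$ is 1, and 0 otherwise. All these functions have circuits of polynomial size. Apply Lemma 1, with $2^\nu>2H$ and a common $\eta\le1/2$, to obtain the signals used below.

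Add variables $r$, $x_j$ and $y_j$. Initially $r=y_j=0$ and $x_j=\frac\eta2d_0(j)$. Each of the following effects is an action of its own:

$$\begin{aligned}
r&\mathrel{+}=\langle0\rangle,\\
y_j&:=\textstyle\sum_i\pi(i)\,x_i+\langle1-\lambda_{j,\pi}\rangle\qquad(\pi\in O_j),\\
y_j&:=r+\langle\lambda_j\rangle,\\
x_j&:=r+\langle1-\lambda_j\rangle,\\
x_j&\mathrel{+}=\eta\,y_j+\langle R+\lambda_j\rangle.
\end{aligned}$$

The goal is $x_{j^*}-R(2H)\ge0$. The only arcs from a $y$ variable are the arcs $y_j\to x_j$, which are due to += effects. So the := effects are acyclic, and the task is feedback-free if the program is.

In layer $t\le2H$ we have $r=R(t)$. Write $x_j=R(t)+\xi_j$ and $y_j=R(t)+\upsilon_j$, and suppose that all these deviations lie in $[-\eta/2,\eta/2]$. The increment of $x_j$ is $t^2+1+\eta\upsilon_j-\eta\lambda_j>0$. Note that the signal has cancelled the term $\eta R(t)$ exactly. The deviations from $R(t+1)$ in the next layer are therefore

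$$\begin{aligned}
\upsilon_j'&=\max\bigl(\{\upsilon_j-t^2-1,\ -\eta\lambda_j\}\cup\{\pi\cdot\xi-\eta(1-\lambda_{j,\pi})\mid\pi\in O_j\}\bigr),\\
\xi_j'&=\max\bigl(-\eta(1-\lambda_j),\ \xi_j+\eta\upsilon_j-\eta\lambda_j\bigr).
\end{aligned}$$

If $\lambda_j(t)=1$, with $t=2k$, this gives $\xi_j'=0$ and $\upsilon_j'=\max_{\pi\in O_j(k)}\pi\cdot\xi$. If $\lambda_j(t)=0$, it gives $\xi_j'=\xi_j+\eta\upsilon_j$ and $\upsilon_j'=0$.

Thus a loaded register is cleared in one step and refilled in the next, while any other register keeps its deviation. By induction the bounds on the deviations persist, and in layer $2k\le 2H$ we have $\xi=\frac\eta2d_k$ and $\upsilon=0$. Consecutive values of $R$ differ by at least 1. Hence the goal fails in layer $2H-1$, holds in layer $2H+1$, and holds in layer $2H$ exactly if $d_H(j^*)\ge0$. □

## 4. The Exact Depth

We go through the table in order of increasing expressivity.

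### 4.1 Tasks without Assignments

PosSLP is the problem of deciding whether a circuit over $\{0,1,+,-,\times\}$ computes a positive integer. It lies in the counting hierarchy, and thus in PSPACE (Allender, Bürgisser, Kjeldgaard-Pedersen, & Miltersen, 2009).

**Proposition 1** *For tasks without := effects, RPG-DEPTH is in $\mathrm P^{\mathrm{PosSLP}}$. If the tasks are also feedback-free, it is in P.*

Here the hoped-for shortcut exists. The layers fall into polynomially many phases, and each phase iterates one affine map. The details are in Appendix A.2.

### 4.2 Feedback-Free Tasks

**Theorem 1** *RPG-DEPTH is PSPACE-complete for feedback-free tasks, even for plain ones.*

The proof, in Appendix A.2, evaluates a quantified Boolean formula with two registers per quantifier. Passing information through a cascade of ever weaker accumulators is an idea that Kawamura (2010) used for differential equations. In our setting all updates must in addition be monotone and convex.

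All values in the first $K$ layers of a feedback-free task have polynomially many digits. So Theorem 1 owes nothing to long numbers. It says that computing the depth of a single relaxed planning graph is already as hard as STRIPS planning.

### 4.3 Metric-FF Tasks

With feedback, the deviations can hold exponentially many digits, enough for the tape of an exponential time computation. We need the following technical variant of the result of Balaji et al. (2019), in which a value is compared with a constant instead of another value. Appendix A.3 gives a direct proof.

**Lemma 3** *The following problem is EXPTIME-hard. The input is a register program with $O_j(k)=O_j\ne\emptyset$ for all $j$ and $k$, rational initial contents, and a register $j^*$. The question is whether $d_H(j^*)\ge0$ under damping 1.*

**Theorem 2** *RPG-DEPTH is EXPTIME-complete, even for plain Metric-FF tasks.*

**Proof:** Let $\Delta$ be a common denominator of the numbers in the task. The values in layer $t$ are multiples of $\Delta^{-t-1}$ and have absolute value at most $C^{t+1}$, where $\log C$ is polynomial in the input. So $K$ layers can be built in exponential time.

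For hardness, take a program as in Lemma 3. Every register is loaded in every round, so damping $\eta$ multiplies $d_H$ by $\eta^H$ and preserves signs. Apply Lemma 2 and set $K=2H$. □

By the time hierarchy theorem (Hartmanis & Stearns, 1965), there is a $\gamma>0$ such that no algorithm computes the depth of all Metric-FF tasks of size $N$ in time $O(2^{N^\gamma})$.

Hoffmann observes in his Section 4.3 that rewriting := effects as += effects changes the relaxation. Proposition 1 and Theorem 2 show that no better rewriting is likely to avoid this.

**Corollary 1** *Unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$, no polynomial time translation of Metric-FF tasks into LNF tasks without := effects preserves the depth.*

## 5. Approximation

### 5.1 The Depth

The reductions distinguish depth $2H$ from depth $2H+1$. If a small relative error is acceptable, the difficulty disappears.

**Theorem 3** *Assume a Metric-FF task and a rational $0<\varepsilon\le1$. In time polynomial in the input and $1/\varepsilon$, one can decide whether $D$ is finite and, if so, compute $D'$ with $D\le D'\le(1+\varepsilon)D$.*

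The algorithm freezes all rates, jumps ahead $k$ layers, and then closes the state under the := effects. A jump is accurate unless something changes substantially, for example a rate growing by a factor of more than $1+\varepsilon/8$. Counting such increases is a familiar device in approximation schemes. What needs proof is that rates cannot remain extremely small for long, and that extremely large values can be discarded. See Appendix A.4.

The dependence on $1/\varepsilon$ cannot be made polynomial in $\log(1/\varepsilon)$, since $\varepsilon<1/(2H)$ decides the instances of Theorem 2.

### 5.2 The Heuristic Value and Helpful Actions

An *$\alpha$-approximation* of $h$ is a number between $h$ and $\alpha h$.

**Theorem 4** *Fix a rational $0<\varepsilon<1$. For Metric-FF tasks, and any extraction with the properties in Section 2.2, the following holds.*

1. *A $(1+\varepsilon)|A|$-approximation of $h$ can be computed in polynomial time.*
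2. *Computing a $(1-\varepsilon)|A|$-approximation of $h$ is EXPTIME-hard.*
3. *Deciding whether a given action is helpful is EXPTIME-hard.*

*For feedback-free tasks, the problems in 2 and 3 are PSPACE-hard.*

**Proof:** For part 1, return $|A|\cdot D'$ and use (1).

For the other parts, take a plain task from Theorem 2 or Theorem 1. It has $a$ actions and depth $N$ or $N+1$, where $N=2H$. Make two copies, and add the goal of the first as a precondition to every action of the second. The goal of the second copy then first holds in layer $2N$ or $2N+2$.

Let $m=\lceil2(2a+3)/\varepsilon\rceil$ and $T=\lceil2(1+4aN)/\varepsilon\rceil$. Add variables $f,f_1,\dots,f_m$, all initially 0, and make a new proposition $g$ the only goal. Add these actions:

- $\alpha$ requires the goal of the second copy and has the effect $f\mathrel{+}=1$.
- $\alpha'$ requires $f\ge T$ and adds $g$.
- $\beta_i$, for $i\le m$, has no precondition and the effect $f_i\mathrel{+}=1$.
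- $\beta'$ requires $f_i\ge2N+T+1$ for all $i$ and adds $g$.

Now $|A|=2a+m+3$, and no cycle has been added to the dependency graph.

If the original depth is $N$, then $\alpha'$ becomes applicable in layer $2N+T$, one layer before $\beta'$. The extraction selects $\alpha'$ once, $\alpha$ exactly $T$ times, and at most $2a$ actions in each of the first $2N$ layers. So $h\le1+T+4aN$. No subgoal mentions $f_1$, so $\beta_1$ is not helpful.

If the original depth is $N+1$, then $\beta'$ becomes applicable one layer before $\alpha'$. The extraction selects $\beta'$, and every $\beta_i$ in each earlier layer. So $h\ge mT$. The subgoal $f_1\ge1$ appears at layer 1, so $\beta_1$ is helpful.

Finally,
$$mT\ge(1-\varepsilon/2)^2|A|(1+T+4aN)>(1-\varepsilon)|A|(1+T+4aN),$$
so a $(1-\varepsilon)|A|$-approximation separates the two cases. □

## 6. Conclusion and Outlook

The gap between Metric-FF's polynomial solvability test and its exponential graph construction cannot be closed. A polynomial time replacement for the graph must, on some tasks, change the depth, the heuristic value and the helpful actions. It can preserve the depth up to any fixed relative error, but it cannot match the heuristic value within a factor $(1-\varepsilon)|A|$.

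These are worst case statements about tasks with exponentially long relaxed plans, and we draw no conclusion about the usual benchmarks. Some questions remain:

- We give no matching lower bound for tasks that have feedback but no assignments.
- Our signals use assignment chains whose length grows with the input. What is the complexity for Metric-FF tasks whose := chains have bounded length?
- Does extracting a relaxed plan from the jumps of Theorem 3 guide search as well as extracting it from all layers?

## Appendix A. Proofs

### A.1 Signals

**Proof of Lemma 1:** A *max-circuit* is a list of gates. Each gate is a maximum of LNF expressions over an input $t$ and earlier gates. Every gate is thus a nondecreasing function of $t$. We first build a max-circuit that computes $t^2+1-\eta f(t)$ for the integers $0\le t<2^\nu$, and then turn it into actions.

*Folding.* Put $r_k=2^{\nu-k}-1$ and

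$$g_0=2t-r_0,\qquad g_{k+1}=|g_k|-2^{\nu-k-1}.$$

For $k<\nu$, the number $g_k$ is odd and $|g_k|\le r_k$. Also $g_\nu=0$. Let $\sigma_k=1$ if $g_k>0$, and $\sigma_k=0$ otherwise. Running the recurrence backward recovers $t$ from $\sigma_0,\dots,\sigma_{\nu-1}$, by a Boolean circuit of polynomial size.

Fix constants $\alpha_j\in\{-4,0,4\}$ and define

$$T_k(u)=4t^2-(g_k-u)^2+\sum_{j<k}\alpha_j\sigma_j.$$

We construct gates for $T_k(r_k)$ and $T_k(-r_k)$. For $k=0$ these are $8r_0t-4r_0^2$ and $0$. Since $T_k(u)+u^2$ is affine in $u$, every $T_k(u)$ with constant $|u|\le r_k$ is a convex combination of the two gates plus a constant.

For $|u|\le r_{k+1}$, put $u'=u+2^{\nu-k-1}$, so that $1\le u'\le r_k$. The difference $T_k(u')-T_k(-u')=4g_ku'$ has the sign of $g_k$ and absolute value at least 4. Moreover $|g_k|-u'=g_{k+1}-u$. Therefore

$$T_{k+1}(u)=\max\bigl(T_k(u')+\alpha_k,\ T_k(-u')\bigr).$$

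This gives the next two gates. The last one is $T_\nu(0)=4t^2+\sum_j\alpha_j\sigma_j$. Choosing the $\alpha_j$ suitably, dividing by 4 and adding constants, we obtain circuits for $t^2$, for $t^2+\sigma_k$, and for $t^2+(1-\sigma_k)$.

*Boolean operations.* Call a Boolean function $b(t)$ *available at scale $\gamma$* if some gate computes $t^2+\gamma b(t)$. A convex combination with $t^2$ lowers the scale to any smaller positive value. If $X$ and $Y$ represent $b$ and $b'$ at scale $\gamma$, then $\max(X,Y)$ represents $b\vee b'$ at scale $\gamma$, and

$$\max\bigl((X+Y-\gamma)/2,\ t^2\bigr)$$

represents $b\wedge b'$ at scale $\gamma/2$.

Let $f_0,\dots,f_{m-1}$ be the bits of $f$. After pushing negations to the inputs, each $1-f_i$ has a polynomial size circuit of binary ANDs and ORs over the $\sigma_k$ and their negations. So all $1-f_i$ are available at a common scale $\gamma$ with polynomially many digits. Combine these gates with weights $2^{i-m}$, and $t^2$ with weight $2^{-m}$. The result is $t^2+\gamma2^{-m}(2^m-1-f(t))$. Put $\eta_f=\gamma2^{-m}$. One more convex combination with $t^2$, and an added constant, give $t^2+1-\eta f(t)$.

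*Timing.* Insert copy gates so that the input is on level 0, the output is on level $\ell$, and each gate reads only the level below it. Represent the input by a variable with initial value $\ell$ and an action that adds 1. Represent a gate $X$ on level $k$ by a variable with initial value $X(\ell-k)$ and one := action for each of its expressions. These initial values have polynomially many digits.

Because $X$ is nondecreasing, induction on $t$ shows that this variable has the value $X(t+\ell-k)$ in layer $t$. The output variable is $\langle f\rangle$. □

### A.2 Tasks without Assignments or without Feedback

We begin with a bound used in both proofs. Let $\Delta$ be a common denominator of the numbers in a feedback-free task, and order its variables topologically. By induction on $i$, in the first $K$ layers the $i$-th variable is a multiple of $\Delta^{-i}$ of absolute value at most $(C(K+1))^i$, where $\log C$ is polynomial in the input. So all values have polynomially many digits.

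**Proof of Proposition 1:** An *event* is a proposition or constraint becoming true, or the right hand side of a += effect becoming positive. Each event happens at most once.

Suppose we have reached some layer. If an applicable action adds a new proposition, compute the next layer directly. Otherwise, until the next event, $\Phi$ is the affine map $\Theta$ that adds the currently applicable positive right hand sides to their variables. The iterates of $\Theta$ from this layer are nondecreasing. Hence binary search finds the first iterate at which an event occurs, or shows that none occurs up to layer $K$.

Repeated squaring gives an arithmetic circuit of polynomial size for $\Theta^k$, with fractions kept as pairs of integers. So every test is a PosSLP query. There are polynomially many phases, and the circuits for the chosen iterates are simply concatenated.

In a feedback-free task, the matrix of $\Theta$ in homogeneous coordinates is the identity plus a nilpotent matrix. Its powers up to $K$ have entries with polynomially many digits. So do the layers, and no oracle is needed. □

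**Proof of Theorem 1:** For membership, build the layers one at a time, keeping only the current one and a counter.

For hardness, take a closed quantified Boolean formula with $\nu\ge1$ variables and matrix $\psi$. Deciding its truth is PSPACE-complete (Stockmeyer & Meyer, 1973). Its evaluation tree has leaves $i=0,\dots,2^\nu-1$, and the quantifier at height $l$ binds bit $l-1$ of $i$.

Put $\gamma_l=(\eta/3)^{l+1}$. Registers $o$, $e$ and $c_0,\dots,c_\nu$ have no options, and contain $0$, $1$ and $-\gamma_0,\dots,-\gamma_\nu$. This is permitted because Lemma 2 fixes $\eta$ before $d_0$. Registers $a_l,b_l$, for $0\le l\le\nu$, start at 0. They will hold $\gamma_l$ for "true" and 0 for "false". Both have the following two options:

- for $l=0$, the options $(e+2o)/3$ and $o$;
- for an existential height $l$, the options $(a_{l-1}+2o)/3$ and $(b_{l-1}+2o)/3$;
- for a universal height $l$, the options $(a_{l-1}+b_{l-1}+c_{l-1})/3$ and $o$.

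For $l\ge1$, a load with both options computes the disjunction or conjunction of the values on height $l-1$.

In round $i(\nu+1)+l$, with $0\le l\le\nu$, nothing is loaded unless the lowest $l$ bits of $i$ are all 1. In that case we load $a_l$ if bit $l$ of $i$ is 0, and $b_l$ otherwise. For $l=0$ we enable only the first option if $\psi(i)$ is true, and only the second if it is false. For $l\ge1$ we enable both.

At such a load with $l\ge1$, register $b_{l-1}$ was loaded in the preceding round, and $a_{l-1}$ was last loaded for leaf $i-2^{l-1}$. By induction they hold the values of the two children of the node at height $l$ above leaf $i$. So $a_\nu$ ends with the value of the formula.

One last round loads a new register $j^*$ with the option $(2a_\nu+c_\nu)/3$. The result is positive if the formula is true and negative otherwise. The program is feedback-free, and its schedule has a circuit of polynomial size. Apply Lemma 2 with $K=2H$. □

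### A.3 Simulating Exponential Time

**Proof of Lemma 3:** We may use arbitrary nonnegative rational vectors as options, and arbitrary rational initial contents. To normalize, add a register that always holds 0, divide all options by a common upper bound on their sums, and give the missing weight to the new register. Then scale $d_0$ into $[-1,1]^J$. No sign changes.

*A queue machine.* Fix a one-tape Turing machine that decides an EXPTIME-complete language in $S=2^{\mathrm{poly}(|w|)}$ steps on input $w$, with halting configurations left unchanged. Write configurations as words, so that the next symbol in a cell is a function of that cell and its two neighbors.

Put the initial configuration, followed by blanks, into a queue of length $L=|w|+2S+3$. A finite control removes one symbol and appends one symbol in each step. It remembers the last two symbols removed, initially blanks, and appends the local function of these and the current symbol. It enters an absorbing state $q_{\rm acc}$ when it appends a symbol carrying the accepting state.

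Each sweep of $L$ steps produces the next configuration, shifted right by one cell. The last two cells stay blank. So $w$ is accepted exactly if the control is in $q_{\rm acc}$ after $SL$ steps.

Identify the symbols with $0,3,6,\dots,M$, the blank being 0. Put $B=10M$. Encode a queue $b_1\dots b_L$ as $z=\sum_ib_iB^{-i}\in[0,1/2]$. With $\delta=B^{-L}$, a step that removes $b$ and appends $b'$ maps $z$ to $Bz-b+\delta b'$. Let $(q_i,z_i)$ be the control state and the queue after $i$ steps. The number $z_0$ has polynomially many digits.

*One step as a maximum.* For a control state $q$, a real $z$ and $0\le\delta\le1$, let

$$\varphi(q,z,\delta)=\bigl(1,\ z,\ \delta,\ \delta^2,\ z\delta,\ (\chi_p)_p\bigr),$$

where $\chi_p$ is $1$ if $q=p$ and $-1$ otherwise. For $\|c\|_1\le1$ define $F_c=-z^2+c\cdot\varphi$. Then

$$F_c\le1\text{ always},\qquad F_c\le-3\text{ if }|z|\ge5/2,\qquad F_c\ge-5/4\text{ if }0\le z\le1/2. \tag{2}$$

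For each transition $(p,b)\mapsto(p',b')$ of the control, put

$$F_{c,p,b}(q,z,\delta)=F_c(p',\,Bz-b+\delta b',\,\delta)+2(\chi_p-1).$$

We claim that, for $\delta=B^{-L}$,

$$F_c(q_{i+1},z_{i+1},\delta)=\max_{p,b}F_{c,p,b}(q_i,z_i,\delta). \tag{3}$$

The correct pair $(p,b)$ gives the left hand side, which is at least $-5/4$. A wrong $p$ gives at most $1-4=-3$. For a wrong $b$, the number $Bz_i-b+\delta b'$ differs from the code of a queue by a nonzero multiple of 3. Its absolute value is then at least $5/2$, and (2) gives at most $-3$. This proves (3).

Expanding $F_{c,p,b}$ gives $-B^2z^2$ plus a linear combination of the entries of $\varphi$. The square contributes coefficients of total absolute value at most $4BM+4M^2$. The term $c\cdot\varphi$ contributes at most $B+2M$, and the last term contributes 4. The sum is at most $B^2$. So $F_{c,p,b}=B^2F_{c'}$ for some $c'$ with $\|c'\|_1\le1$.

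Let $\mathcal C$ be the set of unit vectors and their negatives. Every $F_{c'}$ is a convex combination of the $F_c$ with $c\in\mathcal C$. Thus (3) computes these finitely many functions at step $i+1$ from their values at step $i$, as maxima of fixed nonnegative combinations whose weights sum to $B^2$. Introduce a register $u_c$ for each $c\in\mathcal C$, with these combinations as options.

*Starting the machine.* The correct initial values involve $B^{-L}$, which is too long to write down, so we generate them. Let

$$E_c(k)=F_c(q_0,z_0,B^{-k})-3(k-L)^2.$$

This sequence is a linear combination of $1,k,k^2,B^{-k},B^{-2k}$. It therefore satisfies the linear recurrence with characteristic polynomial $(X-1)^3(X-B^{-1})(X-B^{-2})$.

Add registers that hold $\pm E_c(k+i)$ after $k$ rounds, for $0\le i\le4$. Each needs one nonnegative option, because a negative coefficient can be moved to the negated register, as in Hoffmann's LNF transformation. Their initial contents have polynomially many digits. Give $u_c$ the initial content $-2$, and the additional option of copying the register that holds $E_c(k+1)$.

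By (2), $E_c(k)\le-2$ for $k\ne L$. So all $u_c$ are at most $-2$ after $k<L$ rounds. After $L$ rounds, $u_c=F_c(q_0,z_0,B^{-L})$. From then on the additional option never attains the maximum, and (3) gives $u_c=F_c(q_i,z_i,B^{-L})$ after $L+i$ rounds.

Take $H=L+SL$, and let $j^*$ be the register for $-z^2+\chi_{q_{\rm acc}}$. Its final content is positive if $w$ is accepted and negative otherwise. □

### A.4 Approximating the Depth

**Proof of Theorem 3:** Put $\theta=\varepsilon/8$. Let $\Delta$ be a common denominator of all numbers in the task. Let the integer $W\ge1$ bound the absolute values of all variables and expressions in $I$. The *gain* of $v$ in a state $s\ge I$ is $s_v-I_v$. If some variable in $e$ has gain at least $\gamma$, then $e(s)\ge\gamma/\Delta-W$.

*1. Discarding large values.* Put $U_0=2\Delta W$, $U_{g+1}=\Delta(U_g+2W)$, and $U=U_n$. Let $\hat\Phi$ apply $\Phi$ and then set every variable with gain at least $U$ to $\infty$. This operator is monotone too.

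We show by induction that $\Phi^t(I)$ and $\hat\Phi^t(I)$ have the same propositions and agree on the variables that are finite in the latter. We show at the same time that, if $g$ variables are infinite in the latter, each has gain at least $U_{n-g}$ in the former.

Given this for $t$, both states satisfy the same constraints, since a constraint containing an infinite variable has value at least $W>0$ in $\Phi^t(I)$. Consider a variable that is still finite. If its applicable effects read only finite variables, it is updated identically in both states, and it becomes infinite only with gain at least $U_n$. Otherwise it becomes infinite, the count $g$ increases, and its true gain is at least $U_{n-g}/\Delta-2W=U_{n-g-1}$. This completes the induction. In particular $\hat\Phi$ has the same depth as $\Phi$.

*2. Jumps.* Let $\mathrm{cl}(s)$ be the result of iterating $\hat\Phi$ from $s$, with the += effects omitted, until nothing changes. While the set of applicable actions is constant, the variables stabilize one by one in the order of the := effects. So $p=(|A|+1)(n+1)$ iterations suffice. For an integer $k\ge1$ define

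$$s_0=\mathrm{cl}(I),\qquad s_{i+1}=\mathrm{cl}\bigl(s_i+k\rho(s_i)\bigr).$$

Rates only grow, so $s+k\rho(s)\le\hat\Phi^k(s)$. Hence

$$s_i\le\hat\Phi^{\,p+i(k+p)}(I). \tag{4}$$

Finite values in $s_i$ have absolute value at most $U+W$, and a jump multiplies the common denominator by at most $\Delta^{p+1}$. So $s_i$ is computable in time polynomial in the input, $i$ and $\log k$.

*3. Good jumps.* Call jump $i$ *good* if $s_i$ and $s_{i+1}$ have the same applicable actions and the same infinite variables, and $\rho_v(s_{i+1})\le(1+\theta)\rho_v(s_i)$ for all finite $v$. We claim that a good jump satisfies

$$\hat\Phi^{\lfloor k/(1+\theta)\rfloor}(s_i)\le s_{i+1}. \tag{5}$$

For real $\kappa\in[0,k]$, let $\sigma(\kappa)=\mathrm{cl}(s_i+\kappa\rho(s_i))$, with infinite variables left infinite. These states lie between $s_i$ and $s_{i+1}$, and so have the same applicable actions, propositions and infinite variables.

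For finite $v$, the value $\sigma_v(\kappa)$ is the maximum of $(s_i)_v+\kappa\rho_v(s_i)$ and the applicable assignments to $v$ evaluated in $\sigma(\kappa)$. By induction along the := effects it is convex in $\kappa$. It equals $(s_i)_v$ at 0 and is at least $(s_i)_v+\kappa\rho_v(s_i)$. So all its slopes are at least $\rho_v(s_i)$.

The state $\sigma(\kappa)$ is closed, and its rates on finite variables are at most $(1+\theta)\rho(s_i)$. It follows that $\hat\Phi(\sigma(\kappa))\le\sigma(\kappa+1+\theta)$ whenever $\kappa+1+\theta\le k$. Iterating gives (5).

*4. Small rates do not last.* Let $m$ be the number of += effects, and put $\omega=\Delta^{-(n+1)}$. Call such an effect *on* if it is applicable and its right hand side is positive. Once on, it stays on. List the effects that are ever on as $e_1,e_2,\dots$, first on in $s_{i_1},s_{i_2},\dots$, with $i_1\le i_2\le\cdots$. We show by induction on $l$ that

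$$e_l(s_i)\ge\omega^l\qquad\text{for all }i\ge i_l+l. \tag{6}$$

We may assume that $e_l(s_{i_l})$ is finite. Call a variable *moved* if one of its += effects was on before $s_{i_l}$. In $s_{i_l}$, a finite unmoved variable equals either its initial value or the right hand side of an applicable assignment to it.

Substitute these into $e_l$ repeatedly. As the := effects are acyclic, we end with an LNF expression $\tilde e$ over moved variables whose coefficients and constant are multiples of $\omega$. It equals $e_l$ in $s_{i_l}$, and is at most $e_l$ in all later states.

If $\tilde e$ is constant, it is positive and hence at least $\omega$. Otherwise it contains, with coefficient at least $\omega$, a variable having an effect $e_{l'}$ with $i_{l'}<i_l$. By induction, the jump from $s_{i_l+l-1}$ raises that variable by at least $\omega^{l-1}$. In both cases (6) follows.

Put $\mu=\omega^m$. By (6), each rate lies in $(0,\mu)$ in at most $m$ of the states $s_i$. A variable with rate at least $U$ is infinite after the next jump. At most $|A|$ jumps make a new action applicable, and at most $n$ make a new variable infinite. So, for every $k$, the number of jumps that are not good is at most

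$$b=|A|+n\bigl(m+3+\lceil\log_{1+\theta}(U/\mu)\rceil\bigr),$$

which is polynomial in the input and $1/\varepsilon$.

*5. Finiteness.* Take $k^*=U/\mu$. With this step size, a finite variable with positive rate becomes infinite within $m+1$ jumps. If no finite variable has positive rate, the state is a fixpoint of $\hat\Phi$. Hence $s_{n(m+1)}$ is a fixpoint, and it dominates all layers. By (4), $D$ is finite exactly if this state satisfies $G$, and then

$$D\le D^*:=p+n(m+1)(k^*+p).$$

*6. The algorithm.* Suppose $D$ is finite. Build the first $\lceil2(b+1)(p+2)/\theta^2\rceil$ layers exactly, and return $D$ if the goal appears. Otherwise, for each power of two $k\le D^*$, make $\lceil3(b+1)/\theta\rceil$ jumps. Record $p+i(k+p)$ whenever $s_i$ satisfies $G$, and return the least record. This takes polynomial time, and by (4) every record is at least $D$.

Consider the power of two with

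$$\frac{\theta D}{2(b+1)}<k\le\frac{\theta D}{b+1}.$$

Since the exact phase did not reach the goal, $k>(p+2)/\theta$. Hence $j=\lfloor k/(1+\theta)\rfloor\ge(1-2\theta)k$. Among the first $i=b+\lceil D/j\rceil$ jumps at least $\lceil D/j\rceil$ are good, so by (5) the state $s_i$ satisfies $G$. As $\theta\le1/8$,

$$ik\le\theta D+\frac{D}{1-2\theta}\le(1+4\theta)D.$$

Therefore $i\le3(b+1)/\theta$, and the algorithm reaches $s_i$. The corresponding record is at most

$$\theta k+(1+\theta)ik\le(1+7\theta)D\le(1+\varepsilon)D.\qquad\square$$
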